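\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\K}{\mathcal{K}}

\title{Lanczos+K: Global Quasi-Optimality of Thick and Locally Optimal Restarting along the Lanczos Recurrence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Restarting with the Ritz vectors of two consecutive steps, known as thick and locally optimal (+K) restarting, is observed to lose almost nothing against unrestarted Lanczos. We prove a global form of this observation for the unpreconditioned scheme underlying eigCG, in which the Lanczos recurrence runs on while the stored basis is cut back to $k$ current and $k$ previous Ritz vectors. In exact arithmetic, for every symmetric matrix, at every step and after any number of restarts, the smallest Ritz value exceeds that of unrestarted Lanczos by at most $400\,k\,16^{-k}L/w_1$. Here $L$ is the width of the spectrum and $w_1$ is the squared overlap of the starting vector with the lowest eigenspace. No spectral gap enters. For the $p$ smallest eigenvalues, assumed simple, it suffices to store $2p$ vectors plus a number logarithmic in $p$, the accuracy, the overlaps, the gaps, and the number of restarts. Examples show that the exponential form of the bound is best possible, that it fails without the previous Ritz vectors, and that a dependence on the overlap is necessary. GD+K and TRPL+K, which expand the basis differently, are not covered.
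\end{abstract}

\section{Introduction}
We consider the computation of a few smallest eigenpairs of a large symmetric matrix $A\in\mathbb{R}^{n\times n}$,
\begin{equation}
Av_i=\lambda_iv_i,\qquad \lambda_1\le\dots\le\lambda_n,\qquad L=\lambda_n-\lambda_1>0 .
\end{equation}
The Lanczos method returns the best Ritz values that a Krylov space can offer. To return the Ritz vectors too, it must store its whole basis or generate it a second time. Restarting bounds the storage, but it discards information and can slow convergence considerably.

One way of restarting has long appeared to escape this penalty. It keeps some Ritz vectors of the current step together with the corresponding Ritz vectors of an earlier step \cite{MRD,SS98,S07}. Versions of it are the basis of LOBPCG \cite{Kny}, of GD+K \cite{SS98}, and of the TRPL+K method of Wu, Xue, and Stathopoulos \cite{WXS}. The last paper introduced the term \emph{global quasi-optimality} for the property that the restarted iterate is nearly as good as the minimizer over all directions generated so far. It proved this property, under several assumptions on the iterates, for one retained Ritz vector, at a fixed cycle, and in the limit where the initial error tends to zero. The comparisons with unrestarted Lanczos in \cite{WXS} suggest much more, because they use random starting vectors, thick restarting, and hundreds of cycles. They raise the question of how much the restart loses over an entire run, and of what is gained by retaining more vectors.

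The restart can be studied in isolation in the eigCG method of Stathopoulos and Orginos \cite{SO}. There the three-term recurrence is never interrupted, and only the stored basis is restarted. Any difference from unrestarted Lanczos is therefore caused by the discarded vectors. In the experiments of \cite{SO}, the method follows unrestarted Lanczos until it stagnates, and the level of stagnation falls very quickly with the number $k$ of retained pairs of vectors. We know of no proof of this behavior. We call the scheme Lanczos+K, since the linear system solved by eigCG plays no role here.

In this paper we prove that Lanczos+K, without preconditioning and in exact arithmetic, is globally quasi-optimal up to an error exponentially small in $k$. Let $\rho_1$ and $\rho_1^*$ be the smallest restarted and unrestarted Ritz values after the same number of matrix-vector products. If the unit starting vector has squared overlap $w_1>0$ with the eigenspace of $\lambda_1$, then
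\begin{equation}\label{eq:intro}
0\le\rho_1-\rho_1^*\le 400\,k\,16^{-k}\,\frac{L}{w_1}.
\end{equation}
The bound does not depend on the step, on the number or timing of the restarts, or on any gap. With a random start, $O(\log(n/\varepsilon))$ stored vectors therefore reproduce the whole history of the smallest Lanczos Ritz value to within $\varepsilon L$, with any fixed probability of success. For the $i$-th Ritz value we prove a bound proportional to $16^{-(k-i)}$, with a factor polynomial in the number of restarts and in the reciprocal gap and overlap of that Ritz pair.

Section \ref{sec:back} reviews related work, and Section \ref{sec:method} states the method. Section \ref{sec:analysis} contains the analysis. Section \ref{sec:ex} gives examples that limit possible improvements of \eqref{eq:intro}.

\section{Background and Related Work}\label{sec:back}
\subsection{Thick Restarting, Locally Optimal Restarting, and Compression}
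Thick-restart Lanczos \cite{WS} is equivalent to implicit restarting with exact shifts \cite{Sor}. Each restart filters the starting vector by a polynomial that favors the wanted end of the spectrum. The Lanczos vectors generated afterwards differ from those of the unrestarted method.

The analyses of locally optimal restarting that we know of are local. In \cite{SS98}, Ritz vectors are compared with conjugate gradient iterates for a frozen shift, and the error is governed by the movement of the Ritz value. Asymptotic rates for locally optimal methods were obtained by Ovtchinnikov \cite{Ovt} and sharpened by Shen and Liang \cite{SL}. The quasi-optimality bound of \cite{WXS} grows exponentially with the cycle number. None of these results shows that the loss against the unrestarted method decreases as more pairs of Ritz vectors are kept.

The closest global result concerns a different method, Lanczos with compression, due to Casulli, Kressner, and Shao \cite{CKS}. It also preserves the Lanczos recurrence. It retains Ritz vectors and a rational Krylov space whose poles come from Zolotarev's approximation of a step function. For a tolerance $\varepsilon$, the number of poles is of order $\log(1/\varepsilon)\log(1/\gamma)$, where $\gamma$ is the relative gap between the wanted and the discarded Ritz values. Our count for the +K restart is a sum of logarithms instead of a product, and for the smallest eigenvalue it involves no gap. In exchange, we need an overlap with the starting vector, which their count does not, and we keep two vectors per wanted eigenvalue.

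\subsection{Comparison of the Retained Subspaces}
Let $y_1,y_2,\dots$ be the Ritz vectors at the moment of restart, in increasing order of their Ritz values. Thick restarting keeps $\spn\{y_1,\dots,y_k\}$. GD+K with $k$ previous vectors and eigCG both keep
\begin{equation}\label{eq:kept}
\spn\{\ \underbrace{y_1,\dots,y_k}_{\text{current step}},\ \underbrace{y_1^{-},\dots,y_k^{-}}_{\text{preceding step}}\ \}.
\end{equation}
TRPL+K takes its second group from the preceding cycle instead of the preceding step.

We shall see that \eqref{eq:kept} is itself a rational Krylov compression, whose poles are the Ritz values of the preceding step. Error bounds for given poles in terms of Blaschke products are classical; see \cite{BR,KDZ} for their use in rational Krylov methods. The difficulty is that here the iteration chooses the poles, and they could crowd against the discarded Ritz values. Before the first restart, Gauss quadrature excludes this unless the overlap is small. Our main step is to show that restarting preserves this protection. It is an analogue, for \eqref{eq:kept}, of the filtering property of exact shifts \cite{Sor}. We express it through the classical relation between the spectral weights at the two ends of a Jacobi matrix \cite{dBG}.

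\section{The Lanczos+K Method}\label{sec:method}
From a unit vector $q_1$, the Lanczos recurrence
\[
Aq_j=\beta_{j-1}q_{j-1}+\alpha_jq_j+\beta_jq_{j+1}
\]
generates an orthonormal basis of $\K_j=\spn\{q_1,Aq_1,\dots,A^{j-1}q_1\}$ and a tridiagonal matrix $T_j$. Throughout, arithmetic is exact and $N$ is any step with $\beta_1,\dots,\beta_{N-1}>0$. Algorithm \ref{alg} is the eigenvalue part of eigCG \cite{SO}, with an arbitrary schedule of restarts.

\begin{algorithm}[ht]
\caption{Lanczos+K with $k$ retained pairs}\label{alg}
\begin{algorithmic}[1]
\STATE Set $S_0=\{0\}$.
\FOR{$j=1,\dots,N$}
\STATE Take step $j$ of the Lanczos recurrence and set $U_j=S_{j-1}\oplus\spn\{q_j\}$.
\IF{$j<N$, $\dim U_j>2k$, and a restart is requested}
\STATE Let $S_j$ be spanned by the $k$ lowest Ritz vectors of $A$ in $U_j$ and the $k$ lowest Ritz vectors of $A$ in $S_{j-1}$.
\ELSE
\STATE Set $S_j=U_j$.
\ENDIF
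\ENDFOR
\STATE Return the lowest Ritz pairs of $A$ in $U_N$.
\end{algorithmic}
\end{algorithm}

For $s\in S_j\subset\K_j$ we have $q_{j+1}^TAs=\beta_jq_j^Ts$. All projected matrices are therefore available at the cost of one matrix-vector product per step. If a restart is requested at every opportunity, the storage is $2k+O(1)$ vectors of length $n$.

The residual of a Ritz vector in $S_j$ is the sum of a multiple of $q_{j+1}$ and a vector in the discarded space $\K_j\ominus S_j$. Unpreconditioned GD+K expands the basis by the whole residual, whereas Algorithm \ref{alg} uses only the first term. A discarded direction never returns, so for fixed $k$ the method can stagnate. The theorems below bound the level at which this can happen.

\section{Global Quasi-Optimality of Lanczos+K}\label{sec:analysis}
\subsection{Preliminaries}
Let $\rho_1\le\rho_2\le\cdots$ be the Ritz values of $U_N$. Let $\rho_1^*<\dots<\rho_N^*$ be those of $\K_N$, with unit Ritz vectors $y_i^*$, and put
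\[
w_i^*=(q_1^Ty_i^*)^2>0 .
\]
Since $U_N\subset\K_N$, we have $0\le\rho_i-\rho_i^*\le L$. Let $R$ be the number of restarts. If $R=0$ the two methods coincide, so in the proofs we assume $R\ge1$. A restart preserves the $k$ lowest Ritz values, and hence none of them increases during the run. The algorithm does not use $\beta_N$, and we redefine it to be $1$.

Let $V$ be $U_j$ or $S_j$. Write $H_V$ for the compression of $A$ to $V$, and $c_V$ for the orthogonal projection of $\beta_jq_j$ onto $V$. With $(\theta_i,y_i)$ the Ritz pairs of $V$, define
\begin{equation}
f_V(z)=c_V^T(H_V-z)^{-1}c_V=\sum_i\frac{\nu_i}{\theta_i-z},\qquad \nu_i=(c_V^Ty_i)^2 .
\end{equation}
We call $V$ \emph{regular} if the $\theta_i$ are distinct and all $\nu_i$ are positive. Lemmas \ref{lem:expand} and \ref{lem:restart} show by induction that every $U_j$ and $S_j$ is regular. For regular $V$ and a constant $\sigma_V>0$ specified below, let
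\begin{equation}
\chi_V(z)=\sigma_V\det(H_V-z),\qquad
\omega_i=\frac1{\nu_i\,\chi_V'(\theta_i)^2},\qquad
\mu_V=\sum_i\omega_i\,\delta_{\theta_i}.
\end{equation}
If $\ell_i$ are the Lagrange polynomials of the nodes $\theta_i$, then
\begin{equation}\label{eq:Gamma}
\Gamma_V(z):=\chi_V(z)^2f_V'(z)=\sum_i\frac{\ell_i(z)^2}{\omega_i}.
\end{equation}
For $S_0$ we set $f=\Gamma=0$ and $\chi=\sigma=1$. Before the first restart, $\mu_V$ is the Gauss quadrature rule for the spectral measure of $q_1$. Afterwards it plays the same role for a virtual starting vector.

The constants depend on a real \emph{test point} $x<\rho_k$. In an expansion we put $\sigma_{U_j}=\sigma_{S_{j-1}}/\beta_j$. At a restart, $\chi_{U_j}$ and $\chi_{S_j}$ share their $k$ lowest zeros, and by interlacing their other zeros exceed $\rho_k$. We choose $\sigma_{S_j}$ so that $\chi_{S_j}/\chi_{U_j}$, with the common factors cancelled, equals $1$ at $x$. Finally we define
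\begin{equation}
\pi_j=\chi_{U_j}(x)=\chi_{S_j}(x),\qquad \pi_0=1,\qquad \Delta_j=f_{U_j}-f_{S_j}.
\end{equation}
The \emph{defect} $\Delta_j$ is zero unless step $j$ is a restart.

We use two classical facts. First, let $J$ be a symmetric tridiagonal matrix of order $N$ with off-diagonal entries $\beta_1,\dots,\beta_{N-1}$ and leading blocks $J_s$. If $u$ is a unit eigenvector for the eigenvalue $\tau$, the three-term recurrence gives
\begin{equation}\label{eq:eigvec}
\sum_{s=0}^{N-1}\left(\frac{\det(J_s-\tau)}{\beta_1\cdots\beta_s}\right)^2=\frac1{u_1^2},
\end{equation}
where the term $s=0$ is $1$. Second, let $d=\dim V\ge1$, and let $\mu$ be a positive measure with the same moments as $\mu_V$ up to degree $2d-2$. The Chebyshev--Markov--Stieltjes inequalities \cite[Ch.~2, \S5]{Akh} give, for every real $x$,
\begin{equation}\label{eq:CMS}
\big|\mu((x,\infty))-\mu_V((x,\infty))\big|\le
\min_{\deg P<d,\ P(x)=1}\int P^2\,d\mu_V=\frac1{\Gamma_V(x)} .
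\end{equation}

\subsection{Preliminary results}
The proofs of the five lemmas are in the Appendix. The first describes an ordinary step.

\begin{lem}\label{lem:expand}
Let $S=S_{j-1}$ be regular, of dimension $d$, and let $U=U_j$. Then $U$ is regular, and the Ritz values of $S$ and $U$ strictly interlace. A Ritz vector of $S$ with Ritz value $\xi$ is a nonzero multiple of $(H_U-\xi)^{-1}c_U$. Moreover,
\begin{equation}\label{eq:expand}
f_U=\frac{\beta_j^2}{\alpha_j-z-f_S},\qquad
\chi_U=\frac{\alpha_j-z-f_S}{\beta_j}\,\chi_S,\qquad
\Gamma_U=\Gamma_S+\chi_S^2 .
\end{equation}
The measure $\mu_{U_1}$ has mass one. If $d\ge1$, then $\mu_U$ and $\mu_S$ have the same moments up to degree $2d-1$.
\end{lem}

In the next three lemmas, step $j$ is a restart, $S_{j-1}$ is regular, $U=U_j$, and $S=S_j$. The Ritz values $\theta_i$ of $U$ and $\xi_i$ of $S_{j-1}$ satisfy
\[
\theta_1<\xi_1<\dots<\theta_k<\xi_k<\theta_{k+1},\qquad x<\xi_k .
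\]
Let $F$ be the span of the Ritz vectors $y_i$ of $U$ with $i>k$. Let $H_F$ be the restriction of $H_U$ to $F$ and $c_F$ the projection of $c_U$ onto $F$, and put $f_F(z)=\sum_{i>k}\nu_i/(\theta_i-z)$.

\begin{lem}\label{lem:restart}
The space $S$ is regular, and
\[
S=\spn\{y_1,\dots,y_k\}\oplus G,\qquad G=\spn\{(H_F-\xi_i)^{-1}c_F:\ i\le k\}.
\]
The defect has no pole in $(-\infty,\theta_{k+1})$. With $u=(H_F-x)^{-1}c_F$,
\begin{gather}
\Delta_j(x)=\min_{g\in G}\ (u-g)^T(H_F-x)(u-g)\ \ge0,\label{eq:galerkin}\\
\Big|\sqrt{\Gamma_S(x)}-\sqrt{\Gamma_U(x)}\Big|\le|\pi_j|\sqrt{\frac{\Delta_j(x)}{\theta_{k+1}-x}}\,.\label{eq:Gtwo}
\end{gather}
If $x<\theta_1$, then also
\begin{equation}\label{eq:Gone}
\Gamma_S(x)\le\Gamma_U(x)+\frac{2k\,\Delta_j(x)}{\theta_1-x}\,\pi_j^2 .
\end{equation}
\end{lem}

The following monotonicity is the key to treating many restarts. It holds with no error term.

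\begin{lem}\label{lem:mass}
We have $\mu_S((x,\infty))\le\mu_U((x,\infty))$.
\end{lem}

The mass to the right of the test point controls the defect, whatever the spacing of the Ritz values.

\begin{lem}\label{lem:defect}
If at most $a$ of the $\xi_i$ are smaller than $x$, then
\[
\Delta_j(x)\le4\cdot16^{\,a+1-k}\ \Gamma_{S_{j-1}}(x)\ \mu_{S_{j-1}}((x,\infty))\ f_F(x).
\]
\end{lem}

Finally, all restarts together act as a diagonal perturbation of the unrestarted matrix. Put
\[
D_j(x)=\operatorname{diag}\big(0,\Delta_1(x),\dots,\Delta_{j-1}(x)\big).
\]

\begin{lem}\label{lem:diag}
For every test point $x<\rho_k$ and $1\le j\le N$,
\begin{equation}\label{eq:det}
\pi_j=\frac{\det(T_j+D_j(x)-x)}{\beta_1\cdots\beta_j}.
\end{equation}
If $x<\rho_1$, then $T_N+D_N(x)-x$ is positive definite. If $x$ is the $i$-th smallest eigenvalue of $T_N+D_N(x)$, then $x=\rho_i$.
\end{lem}

\subsection{Main theorems}
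Both theorems follow from an induction over the restarts, which has three steps.
\begin{enumerate}
\item If the earlier defects are small, Lemma \ref{lem:diag} bounds $\sum_s\pi_s^2$, and hence $\Gamma(x)$, by a multiple of the reciprocal overlap.
\item Lemmas \ref{lem:expand} and \ref{lem:mass} bound the mass to the right of $x$.
\item Lemma \ref{lem:defect} then shows that the next defect is small too.
\end{enumerate}

\begin{thm}\label{thm:one}
Run Algorithm \ref{alg} in exact arithmetic on any symmetric matrix, with any $k\ge1$ and any schedule of restarts. At every step $N$,
\begin{equation}\label{eq:one}
0\le\rho_1-\rho_1^*\le400\,k\,16^{-k}\,\frac{L}{w_1^*}.
\end{equation}
Moreover $w_1^*\ge w_1$, where $w_1$ is the squared norm of the projection of $q_1$ onto the eigenspace of $\lambda_1$.
\end{thm}

\begin{proof}
For $k=1$ the bound exceeds $L$, so let $k\ge2$. Put
\[
\tau=\rho_1^*,\qquad w=w_1^*,\qquad \delta=160\cdot16^{-k}L/w,\qquad x=\tau+\delta .
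\]
Since $160(2k+1)\le400k$, it suffices to prove $\rho_1\le x+2k\delta$. Suppose that this fails. Then all Ritz values of all $U_j$ and $S_j$ exceed $x+2k\delta$. In particular $x$ is a test point, and $T_N+D_N(x)-x\succ0$ by Lemma \ref{lem:diag}. Every $\mu_V$ is supported in $(x,\infty)$, and by Lemmas \ref{lem:expand} and \ref{lem:mass} its mass is at most one.

We claim that $\Delta_j(x)\le\delta$ for all $j<N$. Let step $j$ be a restart and assume the claim for smaller indices. For $s\le j$,
\[
0\prec T_s+D_s(x)-x\preceq T_s-\tau .
\]
Comparing determinants and using \eqref{eq:det} and \eqref{eq:eigvec}, we get $\sum_{s\le j}\pi_s^2\le1/w$. By \eqref{eq:expand}, the expansion from $S_s$ to $U_{s+1}$ increases $\Gamma(x)$ by $\pi_s^2$. By \eqref{eq:Gone}, a restart at a step $s<j$ increases it by at most $\pi_s^2$. Hence
\[
\Gamma_{S_{j-1}}(x)\le2/w .
\]

The form $A-\tau$ is positive semidefinite on $U_j\oplus\spn\{q_{j+1}\}\subset\K_N$, and positive definite on $U_j$. Its Schur complement gives $f_{U_j}(\tau)\le\alpha_{j+1}-\tau\le L$. Each Ritz value $\theta$ of $U_j$ satisfies $(\theta-\tau)/(\theta-x)\le1+1/(2k)\le5/4$. Therefore
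\[
f_F(x)\le f_{U_j}(x)\le\tfrac54L .
\]
Lemma \ref{lem:defect} with $a=0$ now yields
\[
\Delta_j(x)\le4\cdot16^{1-k}\cdot\frac2w\cdot\frac54L=\delta ,
\]
which proves the claim. It follows that $0\prec T_N+D_N(x)-x\preceq T_N-\tau$. This is impossible because $T_N-\tau$ is singular, and \eqref{eq:one} is proved.

Let $\ell_i^*$ be the Lagrange polynomials of $\rho_1^*,\dots,\rho_N^*$. They have degree $N-1$, so $\ell_i^*(A)q_1=(q_1^Ty_i^*)y_i^*$ and
\begin{equation}\label{eq:weights}
w_i^*=\|\ell_i^*(A)q_1\|^2 .
\end{equation}
Since $\lambda_1\le\rho_1^*$, we have $\ell_1^*(\lambda_1)\ge1$, and so $w_1^*\ge w_1$.
\end{proof}

{\bf Remark.} Suppose that $400k16^{-k}\le\eta\varepsilon w_1$. At every step at which $\rho_1-\lambda_1\ge\varepsilon L$, Theorem \ref{thm:one} gives
\[
\frac{\rho_1-\rho_1^*}{\rho_1-\lambda_1}\le\eta .
\]
This is the quasi-optimality ratio of \cite{WXS}. For Lanczos+K it can thus be made small over the entire run to a prescribed tolerance, without a good initial guess. The vectors are close as well. Because $U_N\subset\K_N$, the squared sine of the angle between the two lowest Ritz vectors is at most $(\rho_1-\rho_1^*)/(\rho_2^*-\rho_1^*)$.

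\medskip
For the higher Ritz values, the shifted matrices are indefinite and mass can cross the test point. We replace the comparison of determinants by a fixed point argument, and we control the mass by \eqref{eq:CMS}.

\begin{thm}\label{thm:many}
In the setting of Theorem \ref{thm:one}, suppose that $R\ge1$ restarts have occurred. For $i\le k$, let $\gamma_i=\min_{s\ne i}|\rho_s^*-\rho_i^*|/L$. Then
\begin{equation}\label{eq:many}
0\le\rho_i-\rho_i^*\le2^{13}\left(\frac{R}{\gamma_iw_i^*}\right)^{2}16^{-(k-i)}\,L .
\end{equation}
\end{thm}

\begin{proof}
Scale $A$ so that $L=1$. Then $\beta_j\le1/2$ for $j<N$. Write $\tau=\rho_i^*$, $w=w_i^*$, and $\gamma=\gamma_i$. We may assume that the right-hand side of \eqref{eq:many} is at most $1$. Then $k>i$ and
\[
\delta:=\frac{2^9R\,16^{\,i-k}}{\gamma w}\le\frac{\gamma w}{16R}.
\]
We prove the stronger bound $\rho_i\le\tau+\delta$.

Every $x\in[\tau,\tau+\delta]$ satisfies $x\le\rho_{i+1}^*-\gamma/2$, so it is a test point. By interlacing, at each restart at most $i$ of the values $\xi_s$ lie below $x$, and
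\begin{equation}\label{eq:far}
\theta_{k+1}-x\ge\frac\gamma2,\qquad f_F(x)\le\frac{\beta_j^2}{\gamma/2}\le\frac1{2\gamma}.
\end{equation}

Form $\widetilde D(x)$ from $D_N(x)$ by replacing each $\Delta_j(x)$ with $\min\{\Delta_j(x),\delta\}$. The $i$-th eigenvalue of $T_N+\widetilde D(x)$ depends continuously on $x$ and lies in $[\tau,\tau+\delta]$. It therefore equals $x$ for some $x$ in this interval, which we now fix as the test point.

Let $u$ be the corresponding unit eigenvector. Since $\|(T_N-x)u\|\le\delta$, the component of $u$ orthogonal to the $i$-th eigenvector of $T_N$ has norm at most $\delta/(\gamma-\delta)\le w/15$. Thus
\[
|u_1|\ge\sqrt w\,\sqrt{1-1/225}-w/15\ge\sqrt{w/2}.
\]

We claim that $\Delta_j(x)\le\delta$ for all $j<N$. Let step $j$ be a restart and assume the claim for smaller indices. Then $D_j(x)$ is the leading block of $\widetilde D(x)$. By \eqref{eq:det} and \eqref{eq:eigvec},
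\[
\sum_{s\le j}\pi_s^2\le u_1^{-2}\le 2/w .
\]
By \eqref{eq:Gtwo}, \eqref{eq:far}, and the Cauchy--Schwarz inequality, the absolute changes of $\sqrt{\Gamma(x)}$ at the earlier restarts add up to at most
\[
\sqrt R\,\sqrt{2/w}\,\sqrt{2\delta/\gamma}\le\tfrac12 .
\]
An expansion acts on $\sqrt{\Gamma(x)}$ by the $1$-Lipschitz map $t\mapsto(t^2+\pi_s^2)^{1/2}$. Hence, for $1\le s<j$, the number $\sqrt{\Gamma_{S_s}(x)}$ is within $1/2$ of $(\pi_0^2+\dots+\pi_{s-1}^2)^{1/2}$. As $\pi_0=1$, this gives
\begin{equation}\label{eq:Gbounds}
\tfrac14\le\Gamma_{S_s}(x)\le4/w\qquad(1\le s<j).
\end{equation}

The mass in $(x,\infty)$ is at most one before the first restart, and by Lemma \ref{lem:mass} a restart does not increase it. Consider any run of expansions following a restart at a step $s<j$. By Lemma \ref{lem:expand}, we may apply \eqref{eq:CMS} with $V=S_s$. By \eqref{eq:Gbounds}, the whole run increases the mass by at most $4$. There are at most $R-1$ earlier restarts, so $\mu_{S_{j-1}}((x,\infty))\le4R$. Lemma \ref{lem:defect} with $a=i$ gives
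\[
\Delta_j(x)\le4\cdot16^{\,i+1-k}\cdot\frac4w\cdot4R\cdot\frac1{2\gamma}=\delta .
\]
This proves the claim. Consequently $\widetilde D(x)=D_N(x)$, and Lemma \ref{lem:diag} shows that $\rho_i=x\le\tau+\delta$.
\end{proof}

We can now state the storage requirements in terms of $A$ and $q_1$.

\begin{cor}\label{cor}
Run Algorithm \ref{alg} in exact arithmetic.
\begin{enumerate}
\item[(a)] Let $n\ge3$, let $q_1$ be uniform on the unit sphere, and let $400k16^{-k}\le\varepsilon\eta^2/n$. With probability at least $1-\eta$, the bound $\rho_1-\rho_1^*\le\varepsilon L$ holds at all steps.
\item[(b)] Suppose that $\lambda_{i+1}-\lambda_i\ge\gamma L>0$ and $(q_1^Tv_i)^2\ge w>0$ for $i\le p$, with unit eigenvectors $v_i$. Let $0<\varepsilon\le\gamma/4$, and suppose that at step $N$ unrestarted Lanczos has $\rho_i^*-\lambda_i\le\varepsilon L$ for all $i\le p$. If $R\ge1$ restarts have occurred and
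\[
k\ge p+4+\log_4\frac{pR}{\gamma w\sqrt\varepsilon},
\]
then at the same step $\rho_i-\lambda_i\le2\varepsilon L$ for all $i\le p$.
\end{enumerate}
\end{cor}

\begin{proof}
(a) The density of $q_1^Tv_1$ is at most $\sqrt{n/(2\pi)}$. Hence $w_1\ge\eta^2/n$ with probability at least $1-\eta$, and Theorem \ref{thm:one} applies.

(b) For $i\le p$ we have $\gamma_i\ge3\gamma/4$. In the product
\[
\ell_i^*(\lambda_i)=\prod_{s\ne i}\frac{\lambda_i-\rho_s^*}{\rho_i^*-\rho_s^*},
\]
the factors with $s>i$ are at least $1$. The factor with $s=i-t$, $t\ge1$, is at least $1-1/(4t)$, whose square is at least $t/(t+1)$. So \eqref{eq:weights} gives $w_i^*\ge w/p$. The bound \eqref{eq:many} is then at most $2^{14}(pR/(\gamma w))^216^{p-k}L\le\varepsilon L$.
\end{proof}

{\bf Remark.} For $n=10^9$, $\varepsilon=10^{-16}$, and $\eta=10^{-2}$, part (a) holds with $k=28$, that is, with $56$ retained vectors for every symmetric matrix of that order. Both theorems also apply to a single inner iteration of preconditioned Lanczos \cite{MS}, since that iteration is ordinary Lanczos on a fixed symmetric matrix.

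\section{Examples}\label{sec:ex}
The following examples show that three features of Theorem \ref{thm:one} are necessary. The decay in $k$ cannot be faster than exponential for any deterministic rule based on the Lanczos coefficients. It is not exponential if only current Ritz vectors are kept. Without a dependence on the overlap there is no decay at all.

\begin{prop}
Each statement below concerns one restart, after which the Lanczos recurrence is continued up to step $N=n$.
\begin{enumerate}
\item[(a)] Consider any deterministic rule that replaces $\K_{d+1}$ by a subspace of dimension at most $d$, using only the coefficients of the first $d+1$ Lanczos steps. For some $A$ and $q_1$, we have $\rho_1-\rho_1^*\ge10^{-6(d+1)}L/w_1$.
\item[(b)] If \eqref{eq:kept} is replaced by the span of the $2k$ lowest current Ritz vectors, there is an instance with $\rho_1-\rho_1^*\ge c\,k^{-7}L/w_1$, where $c>0$ is an absolute constant.
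\item[(c)] For every $k$ there is an instance of Algorithm \ref{alg} with $\rho_1-\rho_1^*\ge L/13$.
\end{enumerate}
\end{prop}

\begin{proof}
Here $\rho_1^*=\lambda_1$. If a unit vector $g$ is orthogonal to $U_N$, every unit vector $y\in U_N$ has $(y^Tv_1)^2\le1-(g^Tv_1)^2$. Hence
\begin{equation}\label{eq:lower}
\rho_1-\rho_1^*\ge(\lambda_2-\lambda_1)(g^Tv_1)^2 .
\end{equation}

(a) Let $A$ be tridiagonal of order $d+2$, with off-diagonal entries $1/2$ and diagonal $(0,\dots,0,\alpha)$, and let $q_1=e_1$. The rule discards a unit vector $g=(g_0,\dots,g_d,0)^T$ that does not depend on $\alpha$. Let $C_s$ be the Chebyshev polynomials of the second kind, and put $P=\sum_sg_sC_s$. By orthonormality, $\max_{[-1,1]}|P|\ge1$. Chebyshev's bound on the growth of a polynomial then gives a point $x\in[-3,-2]$ with $|P(x)|\ge14^{-d}$.

Take $\alpha=x-C_d(x)/(2C_{d+1}(x))<0$. Then $(C_s(x))_{s=0}^{d+1}$ is an eigenvector with eigenvalue $x$. Interlacing gives $\lambda_1=x$ and $\lambda_2>-1$, while $\alpha<0$ gives $\lambda_n\le1$ and $L\le4$. Since $|C_s(x)|\le6^s$, we have $1/w_1\le2\cdot36^{d+1}$. By \eqref{eq:lower},
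\[
\rho_1-\rho_1^*\ge w_1P(x)^2\ge\frac{1}{16\cdot1296^{d+1}\,196^{d}}\,\frac L{w_1}\ge10^{-6(d+1)}\frac L{w_1}.
\]

(b) Take $A=\operatorname{tridiag}(-1,2,-1)$ of order $8k+1$ and $q_1=e_1$, and restart at step $m=4k$. Let $(\theta,g)$ be the Ritz pair of $\K_m$ with index $2k+1$. The explicit sine eigenvectors give $(e_m^Tg)^2\ge1/(m+1)$ and $(e_{m+1}^Tv_1)^2=1/(m+1)$. Also
\[
|(\theta-\lambda_1)\,g^Tv_1|=|e_m^Tg|\,|e_{m+1}^Tv_1| ,
\]
so $(g^Tv_1)^2\ge1/(16(m+1)^2)$. The gap $\lambda_2-\lambda_1$ is of order $k^{-2}$, $w_1$ is of order $k^{-3}$, and $L\le4$. Now apply \eqref{eq:lower}.

(c) For small $t>0$ let
\[
A=\begin{pmatrix}H&b\\ b^T&0\end{pmatrix},\quad
H=\operatorname{diag}(t,2t,\dots,2kt,1),\quad
b=\Big(\tfrac1{\sqrt{2k}},\dots,\tfrac1{\sqrt{2k}},1\Big)^T .
\]
Run Lanczos from the last coordinate vector and reverse the order of the resulting basis. This defines $q_1,\dots,q_{2k+2}$. Restart at step $2k+1$, where $H_U=H$ and $c_U=b$.

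The $\xi_i$ are the zeros of $f_U$. As $t\to0$, for $i\le k$, the ratio $\xi_i/t$ tends to the zero $\zeta_i\in(i,i+1)$ of $\sum_{s=1}^{2k}(s-\zeta)^{-1}$. The Cauchy matrix with entries $(s-\zeta_i)^{-1}$, $k<s\le2k$, $i\le k$, is nonsingular. By Lemma \ref{lem:restart}, the retained space therefore tends to $\spn\{e_1,\dots,e_{2k}\}$, and $\rho_1\to-1$. The nonzero eigenvalues of the limit of $A$ are the roots of $z^3-z^2-2z+1$. Thus $\lambda_1\to-1.246\ldots$ and $\lambda_n\to1.801\ldots$, and the limit of $(\rho_1-\rho_1^*)/L$ exceeds $1/13$.
\end{proof}

\section{Conclusions and future work}
Along the Lanczos recurrence and in exact arithmetic, restarting with $k$ current and $k$ previous Ritz vectors acts, near the wanted Ritz values, as a diagonal perturbation of the Lanczos matrix. For a given overlap, its effect on the smallest Ritz value is exponentially small in $k$, uniformly in the spectrum and in the length of the run. For higher Ritz values the same decay holds, with factors that depend on the gaps and on the number of restarts. This explains why eigCG follows unrestarted Lanczos, and why its level of stagnation falls so quickly with $k$.

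We have not determined the best base of the exponential, and we have not analyzed rounding errors. The main open question is whether a comparable theorem holds for GD+K or TRPL+K. Their expansions bring discarded directions back into the basis, so the recurrence \eqref{eq:expand} no longer holds exactly.

\appendix
\section{Appendix: Proofs of the lemmas}

\begin{proof}[Proof of Lemma \ref{lem:expand}]
With respect to $U=S\oplus\spn\{q_j\}$,
\[
H_U=\begin{pmatrix}H_S&c_S\\ c_S^T&\alpha_j\end{pmatrix},\qquad c_U=\beta_jq_j .
\]
The Schur complement gives the first two identities in \eqref{eq:expand}. Differentiating the first gives $\chi_U^2f_U'=\chi_S^2(1+f_S')$, which is the third.

The function $\alpha_j-z-f_S(z)$ decreases from $+\infty$ to $-\infty$ on each of the $d+1$ intervals cut out by its poles. Hence $f_U$ has $d+1$ distinct poles, one in each interval. This proves regularity and strict interlacing. If $(\xi,y)$ is a Ritz pair of $S$, then $(H_U-\xi)y=(c_S^Ty)q_j$ with $c_S^Ty\ne0$, which gives the statement about Ritz vectors.

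For $U_1$ we have $\nu_1=\beta_1^2$ and $\chi'=-1/\beta_1$, so $\omega_1=1$. Now let $d\ge1$, and let $P$ be a polynomial of degree at most $2d-1$. The residues of $P/(\chi_S\chi_U)$ sum to zero. At a Ritz value $\xi$ of $S$, with weights $\nu$ and $\omega$, \eqref{eq:expand} gives $\chi_U(\xi)=\nu\chi_S'(\xi)/\beta_j$. The residue there is $\beta_j\omega P(\xi)$. At a Ritz value $\theta$ of $U$, with weights $\nu$ and $\omega$, the identity $f_U=\beta_j\chi_S/\chi_U$ gives $\chi_S(\theta)=-\nu\chi_U'(\theta)/\beta_j$. The residue there is $-\beta_j\omega P(\theta)$. Hence $\int P\,d\mu_S=\int P\,d\mu_U$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:restart}]
By Lemma \ref{lem:expand}, the previous Ritz vectors are multiples of $(H_U-\xi_i)^{-1}c_U$. Removing their components along $y_1,\dots,y_k$ gives the decomposition of $S$.

Let $h=\dim F>k$ and $\Xi(z)=\prod_{i\le k}(z-\xi_i)$. Apply the Lanczos process to $H_F$ and the vector $\Xi(H_F)^{-1}c_F$, whose norm we call $b_0$. Since $U$ is regular, the process runs for $h$ steps. Choose the signs so that its tridiagonal matrix $J_h$ has off-diagonal entries $-b_1,\dots,-b_{h-1}<0$. By partial fractions, the first $k$ Lanczos vectors span $G$. The compression of $A$ to $G$ is thus the leading block $J_k$.

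In this basis $c_F=b_0\Xi(J_h)e_1$. Because $\Xi$ has degree $k$, the first $k$ entries of this vector form $b_0\Xi(J_k)e_1$. The parts of $U$ and $S$ orthogonal to $y_1,\dots,y_k$ are therefore described by the pairs
\begin{equation}\label{eq:pairs}
\big(J_t,\ b_0\,\Xi(J_t)e_1\big),\qquad t=h\ \text{ for }U,\qquad t=k\ \text{ for }S .
\end{equation}
The eigenvalues of $J_k$ are simple and at least $\theta_{k+1}$, and its eigenvectors have nonzero first entries. So $S$ is regular. The terms with $i\le k$ cancel in $f_U-f_S$, which consequently has no pole below $\theta_{k+1}$.

Let $g\in G$ be the Galerkin solution of the positive definite system $(H_F-x)u=c_F$. Then $\Delta_j(x)=c_F^T(u-g)$, and Galerkin optimality gives \eqref{eq:galerkin}. By the normalization at $x$, the terms with $i\le k$ contribute the same amount $\Gamma_0\ge0$ to $\Gamma_U(x)$ and to $\Gamma_S(x)$. Thus
\[
\Gamma_U(x)=\Gamma_0+\pi_j^2\|u\|^2,\qquad \Gamma_S(x)=\Gamma_0+\pi_j^2\|g\|^2 .
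\]
Together with $\|u-g\|^2\le\Delta_j(x)/(\theta_{k+1}-x)$, this gives \eqref{eq:Gtwo}.

For $z<\theta_{k+1}$, the matrix $J_t-z$ is positive definite with nonpositive off-diagonal entries. Its inverse is therefore entrywise nonnegative, and so are the powers of the inverse. We record the consequence:
\begin{equation}\label{eq:positive}
\frac{d^r}{dz^r}(J_t-z)^{-1}\ge0\ \text{ entrywise}\qquad(r\ge0,\ z<\theta_{k+1}).
\end{equation}
The quotient $(\Xi(y)^2-\Xi(z)^2)/(y-z)$ is a polynomial in $y$ of degree $2k-1$, and $e_1^TJ_h^re_1=e_1^TJ_k^re_1$ for $r\le2k-1$. Hence \eqref{eq:pairs} gives $\Delta_j(z)=b_0^2\,\Xi(z)^2E(z)$, where, by the resolvent identity,
\begin{align*}
E(z)&=\big[(J_h-z)^{-1}\big]_{11}-\big[(J_k-z)^{-1}\big]_{11}\\
&=b_k\,\big[(J_k-z)^{-1}\big]_{1k}\,\big[(J_h-z)^{-1}\big]_{k+1,1}.
\end{align*}
By \eqref{eq:positive}, $E$ is nonnegative and nondecreasing. For $x<\theta_1$ it follows that
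\[
-\Delta_j'(x)\le2\Delta_j(x)\sum_{i\le k}\frac1{\xi_i-x}\le\frac{2k\,\Delta_j(x)}{\theta_1-x}.
\]
Since $\Gamma_S(x)=\Gamma_U(x)-\pi_j^2\Delta_j'(x)$, this proves \eqref{eq:Gone}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mass}]
We keep the notation of \eqref{eq:pairs}. Let $\varphi_t(z)=\det(J_t-z)$, with $\varphi_0=1$, and let $r_t(z)=(J_t-z)^{-1}e_t$. By Cramer's rule,
\begin{equation}\label{eq:cramer}
r_t(z)_s=b_s\cdots b_{t-1}\,\frac{\varphi_{s-1}(z)}{\varphi_t(z)}\qquad(1\le s\le t).
\end{equation}
Hence, for $s\le k$,
\begin{equation}\label{eq:factor}
r_h(z)_s=r_k(z)_s\,\Phi(z),\qquad
\Phi(z)=b_k\cdots b_{h-1}\frac{\varphi_k(z)}{\varphi_h(z)}=b_k\,r_h(z)_{k+1}.
\end{equation}
On $(-\infty,\theta_{k+1})$ the function $\Phi$ is positive. By \eqref{eq:positive}, all derivatives of $\Phi$ and of the entries of $r_k$ are nonnegative there, and so are all their divided differences.

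The normalization at $x$ says that $\chi_S(z)/\chi_U(z)=\Phi(z)/\Phi(x)$. For $i\le k$, the restart leaves $\nu_i$ unchanged, so it multiplies the weight $\omega_i$ by $(\Phi(x)/\Phi(\theta_i))^2$. This factor is at most one when $\theta_i>x$. It remains to show that the total weight of the nodes with index greater than $k$ does not increase.

Put $\Theta(z)=\prod_{i\le k}(z-\theta_i)$ and $Z=\Theta\,\Xi$. For $t=h$ and $t=k$, the polynomial $\chi$ of the corresponding space is $C\,\Theta(z)\varphi_t(z)/\varphi_t(x)$, with the same constant $C$. Let $(\vartheta,v)$ be a unit eigenpair of $J_t$. By \eqref{eq:pairs}, it has $\nu=b_0^2\,\Xi(\vartheta)^2(e_1^Tv)^2$. Taking the residue at $\vartheta$ in \eqref{eq:cramer} with $s=1$ gives
\[
\big|(e_1^Tv)(e_t^Tv)\,\varphi_t'(\vartheta)\big|=b_1\cdots b_{t-1}.
\]
The weight at $\vartheta$ is therefore
\[
\omega=\left(\frac{\varphi_t(x)}{C\,b_0b_1\cdots b_{t-1}}\right)^2\frac{(e_t^Tv)^2}{Z(\vartheta)^2}.
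\]
Summing over the eigenpairs, the total weight in question is $\|g_t\|^2/(Cb_0)^2$, where
\[
g_t=\frac{\varphi_t(x)}{b_1\cdots b_{t-1}}\,Z(J_t)^{-1}e_t .
\]

Let $z_1<\dots<z_{2k}=\xi_k$ be the zeros of $Z$. The divided difference of $z\mapsto(y-z)^{-1}$ at these nodes is $1/Z(y)$, so $Z(J_t)^{-1}e_t=r_t[z_1,\dots,z_{2k}]$. Apply the Leibniz rule for divided differences to \eqref{eq:factor}. All its terms are nonnegative, and keeping only the last gives, for $s\le k$,
\begin{align*}
r_h[z_1,\dots,z_{2k}]_s&=\sum_{m=1}^{2k}r_k[z_1,\dots,z_m]_s\ \Phi[z_m,\dots,z_{2k}]\\
&\ge r_k[z_1,\dots,z_{2k}]_s\,\Phi(\xi_k)\ \ge\ r_k[z_1,\dots,z_{2k}]_s\,\Phi(x).
\end{align*}
Multiplying by $\varphi_h(x)/(b_1\cdots b_{h-1})$, we obtain $(g_h)_s\ge(g_k)_s\ge0$ for $s\le k$. Hence $\|g_k\|\le\|g_h\|$, as required.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:defect}]
If $x$ is one of the $\xi_i$, then $u\in G$ in \eqref{eq:galerkin} and $\Delta_j(x)=0$. Assume otherwise. For $i<k$ put $t_i=\sqrt{\xi_k-\xi_i}$. With $t^2=\xi_k-y$, define
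\[
B(t)=\prod_{i<k}\frac{t_i-t}{t_i+t},\qquad
\psi(y)=\frac{B(t)+B(t)^{-1}}2=\frac{\prod_{i<k}(t_i-t)^2+\prod_{i<k}(t_i+t)^2}{2\prod_{i<k}(y-\xi_i)} .
\]
This is the classical Chebyshev--Markov rational function with poles $\xi_1,\dots,\xi_{k-1}$. Its numerator is even in $t$, so it is a polynomial in $y$ of degree $k-1$. For $y>\xi_k$, the variable $t$ is imaginary, $|B(t)|=1$, and $|\psi(y)|\le1$. With $t_0=\sqrt{\xi_k-x}$ we have $|\psi(x)|\ge1/(2|B(t_0)|)$.

The function $\phi(y)=(1-\psi(y)/\psi(x))/(y-x)$ vanishes at infinity, and its only poles are simple poles at $\xi_1,\dots,\xi_{k-1}$. Thus $\phi(H_F)c_F\in G$. Using this vector in \eqref{eq:galerkin} gives
\begin{equation}\label{eq:blaschke}
\Delta_j(x)\le\sum_{i>k}\frac{\nu_i}{\theta_i-x}\,\frac{\psi(\theta_i)^2}{\psi(x)^2}\le4B(t_0)^2f_F(x).
\end{equation}

The $i$-th factor of $|B(t_0)|$ equals $|\xi_i-x|/(t_i+t_0)^2$. Its denominator is always at least $t_i^2$, and it is at least $4t_i^2$ when $\xi_i>x$. Therefore
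\[
|B(t_0)|\le4^{\,a+1-k}\prod_{i<k}\frac{|\xi_i-x|}{\xi_k-\xi_i}\le4^{\,a+1-k}\,|\ell_k(x)| .
\]
Here $\ell_k$ is the Lagrange polynomial of $\xi_k$ among all Ritz values of $S_{j-1}$. The last inequality holds because its remaining factors $(\xi_i-x)/(\xi_i-\xi_k)$, $i>k$, exceed one. By \eqref{eq:Gamma}, $\ell_k(x)^2\le\omega_k\Gamma_{S_{j-1}}(x)$, where $\omega_k$ is the weight of $\mu_{S_{j-1}}$ at $\xi_k>x$. Substituting into \eqref{eq:blaschke} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:diag}]
Suppose first that $x$ is not a Ritz value of any $U_j$. It is then not a Ritz value of any $S_j$ either. Put $d_j=\alpha_j-x-f_{S_{j-1}}(x)$. By \eqref{eq:expand},
\[
d_1=\alpha_1-x,\qquad
d_{j+1}=\alpha_{j+1}+\Delta_j(x)-x-\frac{\beta_j^2}{d_j},\qquad
\pi_j=\frac{d_j}{\beta_j}\,\pi_{j-1}.
\]
The $d_j$ are thus the pivots in the symmetric triangular factorization of $T_N+D_N(x)-x$, and \eqref{eq:det} follows. Both sides of \eqref{eq:det} are continuous in the test point, so it holds for all $x<\rho_k$.

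Again let $x$ avoid the Ritz values. By additivity of inertia, the expansion from $S_{j-1}$ to $U_j$ adds a Ritz value below $x$ exactly when $d_j<0$. A restart does not change the Ritz values below $x$. Hence $U_N$ has as many Ritz values below $x$ as $T_N+D_N(x)$ has eigenvalues below $x$. In particular, all pivots are positive when $x<\rho_1$.

Finally, let $x<\rho_k$ be the $i$-th eigenvalue of $T_N+D_N(x)$. By \eqref{eq:det}, $\pi_N=0$, so $x=\rho_m$ for some $m$. Apply the count of the preceding paragraph at points slightly below and slightly above $x$. By continuity, $x$ is the $m$-th eigenvalue of $T_N+D_N(x)$. This matrix is tridiagonal with nonzero off-diagonal entries, so its eigenvalues are simple. Thus $m=i$.
\end{proof}

\end{document}
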